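\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem*{res}{Main Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Bisparse Blind Deconvolution: a Short Proof of the\\
Hierarchical Restricted Isometry Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

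\begin{abstract}
The main theorem of Flinth, Roth and Wunder says that the lifted convolution
$h\otimes b\mapsto h*(Qb)$, with $Q\in\K^{\mu,n}$ subgaussian, is nearly isometric on
$(s,\sigma)$-sparse tensors once $\mu\gtrsim s\log(s)^2\log(\mu)\log(\mu n)+s\sigma\log(n)$.
We give a short proof for their full measurement model. It uses no $\gamma_2$-functionals,
no entropy integral and no general theorem on suprema of chaos processes. It shows that
$\mu\gtrsim s\log(2s)\log(2\mu)^2+s\sigma\log(en/\sigma)$ already suffices. It also avoids
a step of the original argument in which logarithmic factors in front of $s\sigma\log(n)$
are dropped.
\end{abstract}

\section{Introduction}

A vector over $\K\in\{\R,\C\}$ can be determined by far fewer linear equations than it has
entries, provided its support is known to be small. In many applications the support is
also organized in blocks.

\begin{definition}\cite{hiHTP}
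A tensor $w=\sum_{j\in[\mu]}e_j\otimes w_j\in\K^\mu\otimes\K^n$ is
\emph{$(s,\sigma)$-sparse} if no more than $s$ blocks $w_j$ are non-zero and no block has
more than $\sigma$ non-zero entries.
\end{definition}

\subsection{HiHTP}

Hierarchical hard thresholding pursuit (HiHTP) reconstructs such tensors from linear
measurements. Its performance is governed by the following quantity.

\begin{definition}\cite{hiHTP}
The \emph{HiRIP constant} $\delta_{(s,\sigma)}(\mathcal A)$ of a linear map $\mathcal A$ is
the supremum of $\big|\|\mathcal Aw\|^2-\|w\|^2\big|$ over $(s,\sigma)$-sparse $w$ with
$\|w\|\le1$. The usual RIP constant $\delta_\sigma$ is defined likewise with
$\sigma$-sparse vectors.
\end{definition}

By \cite[Theorem 1]{hiHTP}, HiHTP recovers all $(s,\sigma)$-sparse tensors stably when
$\delta_{(3s,2\sigma)}(\mathcal A)<1/\sqrt3$. A recovery guarantee thus amounts to a bound
on a HiRIP constant.

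\subsection{Blind deconvolution}

In bisparse blind deconvolution one observes the circular convolution $h*(Qb)$. The matrix
$Q$ is known, while the $s$-sparse filter $h\in\K^\mu$ and the $\sigma$-sparse message
$b\in\K^n$ are not. The observation is a linear function $\calC(h\otimes b)$ of the
$(s,\sigma)$-sparse tensor $h\otimes b$. Flinth, Roth and Wunder \cite{FRW} therefore study
the HiRIP constant of $\calC$ for random $Q$.

\subsection{The main result}

We reprove their theorem in a slightly stronger form. Informally, it reads as follows.

\begin{res}
If $Q$ is a normalized subgaussian matrix and
\[
\mu\gtrsim s\log(2s)\log(2\mu)^2+s\sigma\log(en/\sigma),
\]
then $\delta_{(s,\sigma)}(\calC)$ is small with high probability.
\end{res}

\begin{remark}
The two terms have separate origins in our proof. The first pays for describing the
\emph{norms} of the Fourier coefficients of a tensor up to a constant factor. The cost of
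this description does not depend on $\sigma$ or $n$. The second comes from a union bound
over a net for a \emph{single} block. We never cover the set of $(s,\sigma)$-sparse tensors.
\end{remark}

\subsection{Outline of the paper}

Section~\ref{sec:lit} discusses earlier proofs and the ideas we borrow.
Section~\ref{sec:result} gives the model and the precise statements, and
Section~\ref{sec:proof} proves them.

\paragraph{Notation}
We write $[\mu]=\mathbb Z/\mu\mathbb Z$ and assume $1\le s\le\mu$ and $1\le\sigma\le n$.
The Euclidean norm of vectors and tensors is $\|\cdot\|$, the Frobenius norm is
$\|\cdot\|_F$, and $\|\cdot\|_{L^p}$ is the $L^p$-norm of a random variable. We regard
$\C^d$ as $\R^{2d}$. Thus $\ip{x,y}=\operatorname{Re}\sum_k\overline{x(k)}y(k)$, and the
entries of a \emph{standard Gaussian} vector or matrix have independent $\mathcal N(0,1)$
real and imaginary parts. Vectors in $\C^\mu$ are multiplied entrywise, and $\one_E$ is the
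indicator of $E\subseteq[\mu]$. Relative entropy and mutual information are denoted by
$\mathrm{KL}$ and $I(\,\cdot\,;\,\cdot\,)$.

\section{Literature Review}\label{sec:lit}

Algorithms for sparse blind deconvolution are surveyed in \cite{FRW}. Here we discuss only
methods of proof, which fall into three groups.

\paragraph{Chaining approaches}
A HiRIP bound for $\calC$ with quadratic dependence on $s$ was announced in \cite{FRGEW}.
The proof in \cite{FRW} is the only argument we know of that gives linear dependence. It
invokes the theorem of Krahmer, Mendelson and Rauhut \cite{KMR} on suprema of chaos
processes, which rests on generic chaining. The resulting $\gamma_2$-functional is bounded
by Dudley's integral. As in \cite{RV08}, the covering numbers are estimated by volume at
small scales and by Maurey's method at large scales.

One step of that proof loses track of logarithms. In the last display of its Section~4.5,
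the large scales contribute $s\log(s)^2\log(\mu m)(\log(\mu)+\sigma\log(n))$ to the sample
complexity, with $m$ as in Assumption~\ref{ass} below. This is then replaced by
$s\log(s)^2\log(\mu m)\log(\mu)+s\sigma\log(n)$, which is not a valid upper bound when
$\sigma\log(n)\gg\log(\mu)$. As written, the argument therefore gives only the product
form. We prove the additive form that \cite{FRW} states.

\paragraph{Level set approaches}
For subsampled Fourier matrices, Bourgain \cite{Bourgain} and Haviv and Regev \cite{HR}
sort the frequencies by amplitude and use that the high levels have short descriptions.
Burstein, Iosevich and Krause \cite{BIK} process the levels in decreasing order and weight
the description lengths by the squared amplitudes. We use the same order and the same
weights.

\paragraph{Information-theoretic approaches}
Asadi, Abbe and Verd\'u \cite{AAV} bound a process at a data-dependent index through the
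mutual information of finer and finer descriptions of that index. Zadik
\cite[Proposition 2.3]{Zadik} expresses the Gaussian width as an integral of least squares
errors, and a closely related identity is due to Pathak and Zhivotovskiy \cite{PZ}.
Lemma~\ref{lem:area} is a dyadic form of this identity, with essentially Zadik's proof.
Inequality \eqref{eq:info} is a discrete relative of the I-MMSE formula \cite{GSV}.

\paragraph{Conclusion}
The remaining reductions are also known. The removal of the matrix $A$ in \eqref{eq:factor}
follows \cite{FRW}. The passage to Gaussian variables follows the proof of the
Hanson--Wright inequality in \cite{RV13}, and a self-bounding step like ours appears in
\cite{RV08,KMR}. What we add is Lemma~\ref{lem:transport}, an application of Talagrand's
transport inequality \cite{Talagrand}, together with its use on level sets whose number is
independent of the block dimension. Beyond that inequality we quote only textbook facts,
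which can be found in \cite{LT,Vershynin}, and the basic rules for mutual information.

\section{Bisparse blind deconvolution with HiHTP}\label{sec:result}

With $(h*x)(k)=\sum_{j\in[\mu]}h(j)x(k-j)$, the lifted operator is
\[
\calC(w)=\sum_{j\in[\mu]}e_j*(Qw_j),
\qquad\text{so that}\qquad \calC(h\otimes b)=h*(Qb).
\]
We use the model of \cite{FRW}. A subgaussian $Q$ is the special case $A=\mathrm{id}$.

\begin{assumption}\label{ass}
We have $Q=UA$, where $A\in\K^{m,n}$ is fixed with $\delta_\sigma(A)<1$, and
$U\in\K^{\mu,m}$ has independent entries $\mu^{-1/2}\gamma_{ki}$ with
\[
\E\gamma_{ki}=0,\qquad \E|\gamma_{ki}|^2=1,\qquad \E\exp(|\gamma_{ki}|^2/R^2)\le2 .
\]
\end{assumption}

From now on, $C$ and the constants implicit in $\lesssim$ depend at most on $R$. Put
\[
L=\sigma\log(en/\sigma),\qquad B=sL+s\log(2s)\log(2\mu)^2 .
\]

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass} hold, let $\delta_0\in(0,1)$ and $\epsilon>0$, and put
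$p=\max(1,\log(\epsilon^{-1}))$. If
\begin{equation}\label{eq:mu}
\mu\ge C\delta_0^{-2}(B+sp),
\end{equation}
then $\delta_{(s,\sigma)}(\calC)\le(1+\delta_\sigma(A))\delta_0+\delta_\sigma(A)$ with
probability at least $1-\epsilon$.
\end{theorem}

The main theorem of \cite{FRW} is the following consequence. We exclude only the
degenerate case $s=n=1$, in which the right-hand side of \eqref{eq:FRW} vanishes.

\begin{cor}[{\cite[Theorem 2]{FRW}}]\label{cor:FRW}
In the same setting, suppose instead of \eqref{eq:mu} that
\begin{equation}\label{eq:FRW}
\mu\ge C\big(s\log(s)^2\log(\mu m)\log(\mu)+s\sigma\log(n)\big)\,\delta_0^{-2}
\max(1,\log(\epsilon^{-1})).
\end{equation}
Then $\delta_{(s,\sigma)}(\calC)\le(1+\delta_\sigma(A))^2\delta_0+\delta_\sigma(A)$ with
probability at least $1-\epsilon$.
\end{cor}

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

We first remove $A$ and reduce the problem to a Gaussian bilinear form in the Fourier
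domain. Next we sort the frequencies into level sets. We then prove one inequality,
Lemma~\ref{lem:transport}, and apply it twice to bound the expected supremum of the
bilinear form. Gaussian concentration finishes the proof.

\subsection{Preliminaries}

Let $\calV\subseteq\C^m$ be the union of the subspaces spanned by $\sigma$ columns of $A$.
Let $T$ be the set of $v\in\C^\mu\otimes\C^m$ with $\|v\|\le1$ that have at most $s$
non-zero blocks, all in $\calV$. Note that $\sum_j\|v_j\|\le\sqrt s$ on $T$. Define
\[
\calH_Uv=\sum_j e_j*(Uv_j),\qquad
\Delta=\sup_{v\in T}\big|\|\calH_Uv\|^2-\|v\|^2\big| .
\]
If $w$ is $(s,\sigma)$-sparse and $v_j=Aw_j$, then $v$ is a multiple of an element of $T$.
Moreover $\calC(w)=\calH_Uv$ and $\big|\|v\|^2-\|w\|^2\big|\le\delta_\sigma(A)\|w\|^2$. Hence
\begin{equation}\label{eq:factor}
\delta_{(s,\sigma)}(\calC)\le(1+\delta_\sigma(A))\Delta+\delta_\sigma(A),
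\end{equation}
and our task is to show that $\Delta\le\delta_0$ with probability at least $1-\epsilon$.

Choose a $\frac14$-net in the unit sphere of each subspace forming $\calV$, and let
$\Gamma$ be the union of these nets. We can arrange $|\Gamma|\le\binom n\sigma9^{2\sigma}$,
so that $\log|\Gamma|\lesssim L$. For a real linear functional $f$ and a Hermitian matrix
$X$, the usual net argument gives
\begin{equation}\label{eq:net}
\sup_{a\in\calV,\,\|a\|\le1}f(a)\le2\max_{a\in\Gamma}f(a),\qquad
|X|_\calV:=\sup_{a\in\calV,\,\|a\|\le1}|a^*Xa|\le2\max_{a\in\Gamma}|a^*Xa| .
\end{equation}

\begin{lem}\label{lem:block}
Let $X$ be $U^*U-\mathrm{id}$ or its diagonal part. If $\mu\ge p+L$, then
$\big\||X|_\calV\big\|_{L^p}\lesssim\sqrt{(p+L)/\mu}$.
\end{lem}

\begin{proof}
For a unit vector $a$, the quantity $\|Ua\|^2-1$ is an average of $\mu$ independent
centered subexponential variables. By Bernstein's inequality its $L^q$-norm is
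$\lesssim\sqrt{q/\mu}+q/\mu$ for $q\ge1$. The same bound follows for the convex combination
$\sum_i|a(i)|^2(\|Ue_i\|^2-1)$. It therefore holds for $a^*Xa$ in both cases. Take
$q=p+\log|\Gamma|$ and use \eqref{eq:net}. The maximum over $\Gamma$ costs a factor
$|\Gamma|^{1/q}\le e$.
\end{proof}

\subsection{Reduction to a Gaussian chaos}

Let $\omega=e^{-2\pi\sqrt{-1}/\mu}$ and $\hat v(k)=\sum_j\omega^{jk}v_j\in\C^m$. For $v\in T$,
\begin{equation}\label{eq:fourier}
\|\hat v(k)\|^2\le s,\qquad\sum_k\|\hat v(k)\|^2\le\mu .
\end{equation}
For $G\in\C^{\mu,m}$ with rows $g_k$, define $Y_Gv\in\C^\mu$ by $(Y_Gv)(k)=g_k\hat v(k)$.
Let $G,G'$ be independent standard Gaussian matrices, and set
\[
Z=\sup_{v\in T}|\ip{Y_Gv,Y_{G'}v}|,\qquad N=\sup_{v\in T}\|Y_Gv\| .
\]

\begin{lem}\label{lem:gauss}
If $\mu\ge p+L$, then $\|\Delta\|_{L^p}\lesssim\sqrt{(p+L)/\mu}+\|Z\|_{L^p}/\mu$.
\end{lem}

\begin{proof}
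Expand $\|\calH_Uv\|^2=\sum_{c,c'}K_{cc'}(v)\overline{U_c}U_{c'}$ in the entries of $U$.
The terms with $c=c'$ sum to $\|v\|^2+\sum_jv_j^*Xv_j$, where $X$ is the diagonal part of
$U^*U-\mathrm{id}$. They contribute at most $|X|_\calV$ to $\Delta$, and
Lemma~\ref{lem:block} applies.

The other terms sum to
$4\E_\Omega\operatorname{Re}\sum_{c\in\Omega,\,c'\notin\Omega}K_{cc'}(v)\overline{U_c}U_{c'}$,
where $\Omega$ is a uniformly random set of entries. For fixed $\Omega$ we may replace
$U_{c'}$ by $U'_{c'}$, with $U'$ an independent copy of $U$. The real part then becomes the
conditional expectation of $\ip{\calH_Uv,\calH_{U'}v}$ given $(U_c)_{c\in\Omega}$ and
$(U'_{c'})_{c'\notin\Omega}$. By Jensen's inequality, these terms contribute at most
\[
4\,\Big\|\sup_{v\in T}|\ip{\calH_Uv,\calH_{U'}v}|\Big\|_{L^p}.
\]
The supremum is a real seminorm in each of $U$ and $U'$. The $L^p$-norm of a seminorm of
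independent centered $R$-subgaussian variables is at most $C$ times its value for standard
Gaussians. This is symmetrization and tail comparison \cite[Lemmas 6.3 and 4.6]{LT},
applied to the real and imaginary parts separately. So we may replace $U,U'$ by
$G/\sqrt\mu,\,G'/\sqrt\mu$. Finally, the unitary Fourier matrix $\mathcal F$ satisfies
$\mathcal F\calH_Gv=Y_{\mathcal FG}v$, and $\mathcal FG$ has the law of $G$.
\end{proof}

\subsection{Level sets from Maurey's method}

Put $\lambda_l=2^{-l}s$ for $l\ge0$ and $l_*=\lceil\log_2s\rceil$, so that
$\frac12<\lambda_{l_*}\le1$.

\begin{lem}\label{lem:levels}
To every $v\in T$ one can assign a partition $E_0,E_1,\dots$ of $[\mu]$, with
$E_l=\emptyset$ for $l>l_*$, such that the following holds.
\begin{enumerate}
\item[(i)] The vector $\rho_v=\sum_l\sqrt{\lambda_l}\,\one_{E_l}$ satisfies
$\|\hat v(k)\|\le5\rho_v(k)$ for all $k$, and $\|\rho_v\|^2\le5\mu$.
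\item[(ii)] As $v$ ranges over $T$, the list $J_t(v)=(E_0,\dots,E_t)$ takes at most
$e^{H_t}$ values, where $\sum_{t\ge0}\lambda_tH_t\lesssim B$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply the Johnson--Lindenstrauss lemma to the real and imaginary parts of the $2\mu$
vectors $v_j$ and $\hat v(k)$. It gives $P\in\R^{q,m}$, with $q=q(\mu)\lesssim\log(2\mu)$,
such that $\|z\|\le\|Pz\|\le2\|z\|$ for each of these vectors $z$. The matrix $P$ depends
on $v$, but it will not enter the count.

Fix a $\frac12$-net $\Gamma_0$ of the unit sphere of $\C^q$ with $|\Gamma_0|\le5^{2q}$. The
convex hull of $2\Gamma_0$ contains the unit ball, and $\sum_j\|Pv_j\|\le2\sqrt s$. Hence
$P\hat v$ is a convex combination of the functions
\[
k\mapsto4\sqrt s\,\omega^{jk}a,\qquad j\in[\mu],\ a\in\Gamma_0 .
\]
Let $f$ be the average of $M$ independent draws from this combination. For each $k$ we
have $\E\|f(k)-P\hat v(k)\|\le4\sqrt{s/M}$. By the bounded differences inequality, this
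error exceeds its mean by more than $x$ with probability at most $\exp(-Mx^2/(32s))$.
Take $M=\lceil128\cdot2^l\log(2\mu)\rceil$ and $x=\sqrt{\lambda_l}/2$. A union bound over
$k$ yields a realization $f_l$ with
\[
\max_k\|f_l(k)-P\hat v(k)\|\le\sqrt{\lambda_l}.
\]
It belongs to a fixed set of at most $(\mu5^{2q})^M\le\exp(C2^l\log(2\mu)^2)$ functions.

Put $k$ into $E_l$ for the first $l<l_*$ with $\|f_l(k)\|\ge2\sqrt{\lambda_l}$, and into
$E_{l_*}$ if there is no such $l$. Then $J_t$ is determined by the $f_l$ with
$l\le\min(t,l_*)$. So (ii) holds with $H_t=C2^{\min(t,l_*)}\log(2\mu)^2$.

Let $k\in E_l$. If $l\ge1$, then $k$ failed the test at level $l-1$, so
$\|\hat v(k)\|\le3\sqrt{\lambda_{l-1}}\le5\sqrt{\lambda_l}$. For $l=0$ use
\eqref{eq:fourier}. If $l<l_*$, then $k$ passed the test at level $l$, so
$\sqrt{\lambda_l}\le2\|\hat v(k)\|$. In all cases $\rho_v(k)^2\le4\|\hat v(k)\|^2+1$, and
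\eqref{eq:fourier} completes (i).
\end{proof}

\subsection{A transport bound}

Conditioning a Gaussian vector on a small amount of information moves it only a little.
We need this in the following triangular form.

\begin{theorem}[Talagrand \cite{Talagrand}]\label{th:talagrand}
Let $X\in\R^d$ have law $\nu$ with $\mathrm{KL}(\nu\,\|\,\mathcal N(0,\mathrm{id}))<\infty$.
There is a random vector $X'$ with
$\E\|X-X'\|^2\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,\mathrm{id}))$ such that each $X'_i$ is a
function of $X_1,\dots,X_i$ and has law $\mathcal N(0,1)$ given $X_1,\dots,X_{i-1}$.
\end{theorem}

Here $X'_i$ is the image of $X_i$ under the increasing map that sends its conditional law
to $\mathcal N(0,1)$. The bound is the one-dimensional transport inequality, summed over
$i$ with the chain rule for relative entropy.

The next lemma bounds the correlation of $Y_Gv$ with a vector that is revealed in
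increments $d_t$. The tensor $v$ may depend on $G$ in any way.

\begin{lem}\label{lem:transport}
Let $G$ be standard Gaussian. Let $v$ be a random element of $T$ with finitely many
values, with level sets $E_l$ and $\rho=\rho_v$. Let $F_0,F_1,\dots$ be random variables
such that $F_t$ determines $J_t(v)$ and $F_0,\dots,F_{t-1}$, and such that
$I_t=I(G;F_t)<\infty$. Let $d_t\in\C^\mu$ be a bounded function of $F_t$ that is supported
in $E_0\cup\dots\cup E_t$, with $d_t=0$ for all large $t$. Then
\[
\E\Big\langle\sum_td_t,\,Y_Gv\Big\rangle
\lesssim\Big(B+\sum_t\lambda_tI_t\Big)^{1/2}\,\Theta^{1/2},
\qquad\text{where}\quad\Theta=\sum_t\frac{\E\|\rho d_t\|^2}{\lambda_t}.
\]
\end{lem}

\begin{proof}
Condition on $F_t$. List the rows of $G$ with those in $E_0$ first, then those in
$E_1,\dots,E_t$, and then the rest. Theorem~\ref{th:talagrand}, applied to the conditional
law in this order, gives a matrix $G^t$ with $\E\|G-G^t\|_F^2\le2I_t$. For $l\le t$, the
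rows of $G^t$ in $E_l$ are
\begin{enumerate}
\item[(a)] functions of $F_t$ and of the rows of $G$ in $E_0\cup\dots\cup E_l$;
\item[(b)] jointly standard Gaussian given $F_t$ and the rows of $G$ in
$E_0\cup\dots\cup E_{l-1}$.
\end{enumerate}
We replace $G$ by $G^t$ in the $t$-th term. By Lemma~\ref{lem:levels}(i) and the
Cauchy--Schwarz inequality, the error is
\[
\E\sum_t\ip{d_t,Y_{G-G^t}v}\le5\sum_t\E\big(\|\rho d_t\|\,\|G-G^t\|_F\big)
\le5\Big(2\sum_t\lambda_tI_t\Big)^{1/2}\Theta^{1/2}.
\]

We split what remains over the level sets and group the pieces by $i=t-l$. This gives
$\sum_t\ip{d_t,Y_{G^t}v}=\sum_{i\ge0}S_i(v)$, where
\[
S_i(z)=\sum_l\ip{d_{l+i}\one_{E_l},\,Y_{G^{l+i}}z}.
\]
Put $D_i=\sum_l\|d_{l+i}\one_{E_l}\|^2$. Since $\rho^2=2^i\lambda_{l+i}$ on $E_l$, we have
$\Theta=\sum_i2^i\,\E D_i$. The random functional $S_i$ is real linear, so \eqref{eq:net}
and $\sum_j\|v_j\|\le\sqrt s$ give
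\[
S_i(v)\le2\sqrt s\max_{j\in[\mu],\,a\in\Gamma}S_i(e_j\otimes a).
\]

Fix $i$, $j$ and $a$. Let $\mathcal G_l$ be the $\sigma$-algebra generated by $F_{l+i}$ and
the rows of $G$ in $E_0\cup\dots\cup E_{l-1}$. These $\sigma$-algebras increase with $l$.
By (a), the $l$-th term of $S_i(e_j\otimes a)$ is $\mathcal G_{l+1}$-measurable. The
Fourier coefficients $\omega^{jk}a$ of $e_j\otimes a$ are unit vectors. So by (b), given
$\mathcal G_l$, this term is centered normal with variance $\|d_{l+i}\one_{E_l}\|^2$.
Consequently
\[
\E\exp\big(\beta S_i(e_j\otimes a)-\beta^2D_i/2\big)=1\qquad\text{for all }\beta>0 .
\]
Now sum over $j$ and $a$. As $D_i$ does not depend on them, Jensen's inequality gives
\[
\E\max_{j,a}S_i(e_j\otimes a)\le\frac{\log(\mu|\Gamma|)}{\beta}+\frac\beta2\,\E D_i .
\]
Optimizing $\beta$ and using $s\log(\mu|\Gamma|)\lesssim B$, we obtain
$\E S_i(v)\lesssim(B\,\E D_i)^{1/2}$. Finally,
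$\sum_i(\E D_i)^{1/2}\le(2\Theta)^{1/2}$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Estimating the chaos}

The increments $d_t$ will come from observing a vector with less and less noise.

\begin{lem}[cf.\ \cite{Zadik,PZ}]\label{lem:area}
Let $u$ be a random element of a finite set $\calU\subset\C^\mu$. Let
$\xi,\xi_0,\xi_1,\dots$ be standard Gaussian vectors, independent of each other and of $u$,
and put $W=\E\max_{z\in\calU}\ip{\xi,z}$. For $r_t=2^tr_0>0$, let $O_t=r_tu+\xi_t$ and let
$u_t$ be a point of $\calU$ nearest to $O_t/r_t$. Then
\[
\sum_{t\ge0}r_t\,\E\|u-u_t\|^2\le4W .
\]
\end{lem}

\begin{proof}
The function $\psi(r)=\E\max_{z\in\calU}\big(\ip{\xi,z-u}-\frac r2\|z-u\|^2\big)$ takes
values in $[0,W]$ for $r\ge0$. For $r=r_t$ and $\xi=\xi_t$ the maximum is attained at
$u_t$. Inserting the same point at $r=r_t/2$ gives
$\psi(r_t/2)-\psi(r_t)\ge\frac{r_t}4\E\|u-u_t\|^2$. The sum over $t$ telescopes.
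\end{proof}

\begin{proposition}\label{prop:mean}
If $\mu\ge CB$, then $\E Z\lesssim\sqrt{\mu B}$ and $\E N^2\lesssim\mu$.
\end{proposition}

\begin{proof}
Put $\eta=\sqrt{B/\mu}$ and fix a finite set $T_0\subset T$ containing $0$. Let
$\calU=\{\rho_vY_Gv:v\in T_0\}$, and let $W=W(G)$ be its Gaussian width as in
Lemma~\ref{lem:area}.

\medskip\noindent\emph{Step 1: $\E W\lesssim\eta\mu$.}
Fix $\xi$, and let $v=v(G)$ maximize $\ip{\xi,\rho_vY_Gv}=\ip{\rho_v\xi,Y_Gv}$ over $T_0$.
Apply Lemma~\ref{lem:transport} with $F_t=J_t(v)$ and
$d_t=\sqrt{\lambda_t}\,\xi\one_{E_t}$. Then $\sum_td_t=\rho_v\xi$, $I_t\le H_t$ and
$\Theta\le\max_v\|\rho_v\xi\|^2$. Averaging over $\xi$ gives
\[
\E W\lesssim\big(B\,\E\max_v\|\rho_v\xi\|^2\big)^{1/2}.
\]
For a fixed set $E$ we have $\E\exp(\|\xi\one_E\|^2/4)=2^{|E|}\le e^{|E|}$. Since $E_t$
takes at most $e^{H_t}$ values, Jensen's inequality gives
$\E\max_v(\|\xi\one_{E_t}\|^2-4|E_t|)\le4H_t$. Multiplying by $\lambda_t$ and summing,
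\[
\E\max_v\|\rho_v\xi\|^2\le4\max_v\|\rho_v\|^2+4\sum_t\lambda_tH_t\lesssim\mu .
\]

\medskip\noindent\emph{Step 2: for every fixed $G$,}
\begin{equation}\label{eq:step2}
\E_{G'}\max_{v\in T_0}\ip{Y_Gv,Y_{G'}v}\lesssim W+\eta(\mu+N^2).
\end{equation}
Let $v=v(G')$ be a maximizer, and put $\rho=\rho_v$, $y=Y_Gv$ and $u=\rho y\in\calU$. Apply
Lemma~\ref{lem:area} with $r_t=\eta/\lambda_t$ and with noise independent of $G'$. Set
$u_{-1}=0$ and $\alpha_t=\E\|u-u_t\|^2$. Since $\alpha_{-1}\le\lambda_0N^2$, the lemma gives
\begin{equation}\label{eq:errors}
\sum_{t\ge0}\frac{\alpha_t+\alpha_{t-1}}{\lambda_t}\lesssim\kappa,
\qquad\text{where}\quad\kappa=\frac W\eta+N^2 .
\end{equation}
We will apply Lemma~\ref{lem:transport} to $G'$ with
\[
F_t=(J_t(v),O_0,\dots,O_t),\qquad
y_t=\rho^{-1}u_t\one_{E_0\cup\dots\cup E_t},\qquad d_t=y_t-y_{t-1},
\]
where $y_{-1}=0$. The vector $y_t$ is a function of $F_t$, because $J_t(v)$ determines
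$\rho$ on $E_0\cup\dots\cup E_t$. Both factors in the lemma are controlled by
\eqref{eq:errors}, as we now check.

Given $G'$ and the earlier observations, $O_t$ has law $\mathcal N(r_tu,\mathrm{id})$. The
law $\mathcal N(r_tu_{t-1},\mathrm{id})$ depends on the earlier observations only. Therefore
\begin{equation}\label{eq:info}
I(G';O_t\mid O_0,\dots,O_{t-1})
\le\E\,\mathrm{KL}\big(\mathcal N(r_tu,\mathrm{id})\,\|\,\mathcal N(r_tu_{t-1},\mathrm{id})\big)
=\tfrac12r_t^2\alpha_{t-1}.
\end{equation}
By the chain rule, $I_t\le H_t+\frac12\sum_{t'\le t}r_{t'}^2\alpha_{t'-1}$. Since
$\sum_{t\ge t'}\lambda_t=2\lambda_{t'}$, it follows that
\[
B+\sum_t\lambda_tI_t\lesssim B+\eta^2\sum_t\frac{\alpha_{t-1}}{\lambda_t}
\lesssim\eta^2(\mu+\kappa).
\]
For the second factor, write
\[
\rho d_t=(u_t-u)\one_{E_0\cup\dots\cup E_t}-(u_{t-1}-u)\one_{E_0\cup\dots\cup E_{t-1}}
+\sqrt{\lambda_t}\,y\one_{E_t}.
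\]
As $\sum_t\|y\one_{E_t}\|^2\le N^2$, we get
$\sum_t\lambda_t^{-1}\E\|\rho d_t\|^2\lesssim\kappa$.

Lemma~\ref{lem:transport}, applied to $d_0,\dots,d_t$, now gives
$\E\ip{y_t,Y_{G'}v}\lesssim\eta(\mu+\kappa)$ for every $t$. For $t\ge l_*$ we have
$\E\|y-y_t\|^2\le2\alpha_t$, which tends to zero by \eqref{eq:errors}. Letting $t\to\infty$
proves \eqref{eq:step2}.

\medskip\noindent\emph{Step 3: eliminating $N$.}
Average \eqref{eq:step2} over $G$ and let $T_0$ increase to a dense subset of $T$.
Inserting absolute values costs a factor $2$, since $0\in T_0$ and $G'$ is symmetric in
law. With Step~1 we obtain
\[
\E Z\lesssim\eta(\mu+\E N^2).
\]
On the other hand, $\E\|Y_{G'}v\|^2\le2\mu$ by \eqref{eq:fourier}, and
\[
\|Y_Gv\|^2-\E\|Y_{G'}v\|^2=\E_{G'}\ip{Y_{G+G'}v,Y_{G-G'}v}.
\]
The pair $(G+G',G-G')$ has the law of $\sqrt2\,(G,G')$, so $\E N^2\le2\mu+2\E Z$. Hence
$\E Z\lesssim\eta(\mu+\E Z)$. Since $\E Z$ is finite, both claims follow once $\eta$ is
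below a small absolute constant.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Gaussian concentration, a $\Lambda$-Lipschitz function $f$ of a standard Gaussian
satisfies $\|f-\E f\|_{L^p}\lesssim\Lambda\sqrt p$. From \eqref{eq:fourier} we have
$\|Y_Gv\|\le\sqrt s\,\|G\|_F$ on $T$. So $N$ is $\sqrt s$-Lipschitz in $G$, and
Proposition~\ref{prop:mean} gives $\|N\|_{L^p}\lesssim\sqrt\mu+\sqrt{sp}\lesssim\sqrt\mu$.
Likewise, $Z$ is $\sqrt s\,N$-Lipschitz in $G'$, and $\E_{G'}Z$ is
$\sqrt s\,\E N$-Lipschitz in $G$. Therefore
\[
\|Z\|_{L^p}\lesssim\E Z+\sqrt{sp}\,\|N\|_{L^p}\lesssim\sqrt{\mu(B+sp)} .
\]
By Lemma~\ref{lem:gauss}, $\|\Delta\|_{L^p}\lesssim\sqrt{(B+sp)/\mu}$. Under \eqref{eq:mu}
with $C$ large, this gives $\|\Delta\|_{L^p}\le\delta_0/e$. Markov's inequality yields
$\mathbb P(\Delta>\delta_0)\le e^{-p}\le\epsilon$, and \eqref{eq:factor} finishes the proof.
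\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:FRW}]
If $s\ge2$, then $\mu\ge2$ and
$s\le B\lesssim s\log(s)^2\log(\mu m)\log(\mu)+s\sigma\log(n)$. So \eqref{eq:FRW} implies
\eqref{eq:mu}.

If $s=1$ and $n\ge2$, then \eqref{eq:FRW} implies $\mu\ge C'\delta_0^{-2}(p+L)$, with $C'$
as large as we wish. In this case $\calH_Uv$ is a cyclic shift of $Uv_j$ for a single $j$,
so $\Delta=|U^*U-\mathrm{id}|_\calV$. Lemma~\ref{lem:block} gives
$\|\Delta\|_{L^p}\le\delta_0/e$, and we conclude as before.
\end{proof}

\end{document}
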